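\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Xcal}{{\cal X}}
\newcommand{\Ycal}{{\cal Y}}
\newcommand{\Hcal}{{\cal H}}
\newcommand{\Tcal}{{\cal T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\bf\Large Sharp Rates for Computing Functions of Random Variables from General Kernel Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the error of a kernel mean expansion propagates through a function of independent bounded random variables. The expansion points need not be samples, and the coefficients may be signed and may depend on the data. For three classes of smooth translation invariant kernels we find the best exponent $\theta$ such that input errors $\eps$ lead to an output error of at most $\eps^{\theta-o(1)}$. For the Gaussian kernel, $\theta$ is the reciprocal of the degree of the operation in the argument concerned, and it vanishes for all non-polynomial operations, for which we obtain the slower rates that apply instead. For inverse multiquadric kernels, $\theta$ is a harmonic measure. For smooth non-analytic kernels, it is a power of the Lipschitz constant.
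\end{abstract}

\section{Introduction}

A distribution can be stored as a finite weighted expansion in a reproducing kernel Hilbert space (RKHS). Sch\"olkopf, Muandet, Fukumizu and Peters \cite{SMFP} proposed to compute functions of random variables by applying the function to the expansion points. They proved that the result converges at the same rate as the inputs, provided the points are i.i.d.\ samples and the coefficients are constants. The reduced set methods that keep such a computation affordable violate these assumptions. All they guarantee is that their output is close to their input in the RKHS norm.

We determine what this guarantee implies. The answer is a bound of order $\eps^{\theta-o(1)}$ in terms of the input error $\eps$, with an exponent that cannot be improved:
\begin{itemize}
\item for entire kernels such as the Gaussian, $\theta=1/q$ if the operation is a polynomial of degree $q$ in the argument concerned, and $\theta=0$ if it is not a polynomial;
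\item for kernels analytic in a strip, such as inverse multiquadrics, $\theta$ measures how far the operation extends into the complex domain, and it is positive for every analytic operation;
\item for smooth non-analytic kernels and analytic operations, $\theta=\max(1,\Lambda)^{-\gamma}$, where $\Lambda$ is the Lipschitz constant and $\gamma$ describes the spectral decay of the kernel.
\end{itemize}
In return for dropping all assumptions on how the expansions arise, we require the variables and expansion points to lie in boxes in Euclidean space.

Section~\ref{sec:maps} collects preliminaries. Section~\ref{sec:main} reviews earlier work and states and proves the results. Section~\ref{sec:dep} treats dependent variables, and Section~\ref{sec:ex} works out the basic arithmetic operations.

\section{Kernel Maps}\label{sec:maps}

\subsection{Smooth positive definite kernels}

Let $\psi$ be an increasing bijection of $[0,\infty)$ with $\psi(t)/\log t\to\infty$. We say that a kernel $k$ on $\R^d$ has \emph{profile} $\psi$ if
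\[
k(x,x')=\int e^{i\xi\cdot(x-x')}\varrho(\xi)\,d\xi,\qquad
\log\varrho(\xi)=-(2+o(1))\,\psi(|\xi|)\quad(|\xi|\to\infty),
\]
where $\varrho$ is even, integrable, and bounded away from zero on compact sets. We consider three types of profile.
\begin{description}
\item[Type E (entire).] The ratio $\psi(t)/t$ is nondecreasing and unbounded. The Gaussian kernel with bandwidth $\sigma$ has $\psi(t)=\sigma^2t^2/4$.
\item[Type A (analytic in a strip).] $\psi(t)=at$ with $a>0$. The inverse multiquadric, or rational quadratic, kernels $(c^2+|x-x'|^2)^{-\beta}$ with $c,\beta>0$ have $a=c/2$; see \cite{Wendland} for their Fourier transforms.
\item[Type S (smooth, not analytic).] $\psi(t)/t\to0$, and there is $\gamma\in[0,1]$ such that $\psi(\lambda t)/\psi(t)\to\lambda^\gamma$ for all $\lambda>0$. Examples are $\psi(t)=t^\gamma$ with $0<\gamma<1$, and $\psi(t)=\log^2(1+t)$ with $\gamma=0$.
\end{description}

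\subsection{Kernel maps for measures}

We work in the complexified RKHS $\Hcal$. It consists of the functions $h(x)=\int e^{i\xi\cdot x}\tilde h(\xi)\,d\xi$ with $\|h\|^2=\int|\tilde h|^2/\varrho<\infty$. Put $\Phi(x)=k(x,\cdot)$. For a finite signed or complex measure $\nu$, write $\|\nu\|_1$ for its total variation, $\nu(h)=\int h\,d\nu$, $\hat\nu(\xi)=\int e^{i\xi\cdot x}d\nu(x)$, and $\mu[\nu]=\int\Phi\,d\nu$. Then
\begin{equation}\label{eq:mmd}
\|\mu[\nu]\|^2=\sup_{\|h\|\le1}|\nu(h)|^2=\int|\hat\nu|^2\varrho .
\end{equation}
We write $\mu[X]$ when $\nu$ is the law of $X$, $\varphi_\#\nu$ for the image of $\nu$ under $\varphi$, and $\|g\|_K=\sup_K|g|$. Positive constants $C,c$ may change from line to line.

For every $\eta>0$, the definition of a profile gives
\begin{equation}\label{eq:rho}
1/\varrho(\xi)\le C_\eta e^{2(1+\eta)\psi(|\xi|)},\qquad
\int e^{2(1-\eta)\psi(|\xi|)}\varrho(\xi)\,d\xi<\infty .
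\end{equation}
In particular,
\begin{equation}\label{eq:band}
\|h\|\le C_\eta e^{(1+\eta)\psi(T)}\|h\|_{L^2(\R^d)}
\quad\text{if $\tilde h$ vanishes for $|\xi|>T$.}
\end{equation}
By the Cauchy--Schwarz inequality, each derivative of $h\in\Hcal$ is bounded by a multiple of $\|h\|$, and
\begin{equation}\label{eq:growth}
|h(z)|\le M(|\im z|)\,\|h\|,\qquad M(R)^2:=\int e^{2R|\xi|}\varrho(\xi)\,d\xi .
\end{equation}
Thus $h$ is entire in type E. In type A, we have $M(R)<\infty$ for $R<a$, and $h$ is holomorphic on the tube $\Tcal_a=\{z\in\C^d:|\im z|<a\}$.

We also use an elementary fact about polynomials. If $K$ is a box or a ball and $p(x)=\sum_\kappa p_\kappa x^\kappa$ has total degree at most $j$, then
\begin{equation}\label{eq:coef}
\sum_\kappa|p_\kappa|\le C_K^{\,j+1}\|p\|_{L^2(K)} .
\end{equation}
This follows by expanding $p$ in products of Legendre polynomials on a cube inside $K$. All boxes in this paper are compact and have nonempty interior.

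\subsection{The extremal function of a box}

For type A we need the relative extremal function of a box $K\subset\R^d$,
\begin{equation}\label{eq:u}
u(z)=\sup\{v(z): v\text{ plurisubharmonic on }\Tcal_a,\ v\le1,\ v|_K\le0\}.
\end{equation}
For $d=1$ this is a harmonic measure: it is harmonic off $K$, equal to $0$ on $K$, and equal to $1$ on the edges of the strip.

The following facts are standard \cite[Sections 2.9 and 4.5]{Klimek}. In a bounded hyperconvex domain, the relative extremal function of a compact set tends to $1$ at the boundary. It is continuous and plurisubharmonic if its upper semicontinuous regularization vanishes on that set. Moreover, plurisubharmonic functions can be glued: if $v$ is plurisubharmonic on an open subset and $\limsup v\le u$ on the relative boundary of that subset, then replacing $u$ by $\max(u,v)$ there preserves plurisubharmonicity.

These facts apply to \eqref{eq:u}. The coordinates $\tanh(\pi z_i/8a)$ map $\Tcal_a$ biholomorphically onto a bounded domain. The maximum of $|\im z|-a$ and of the functions $|\tanh(\pi z_i/8a)|-1$ is a negative plurisubharmonic exhaustion, so this domain is hyperconvex. Finally, take a product of plane neighborhoods of the sides of $K$ that lies in $\Tcal_a$, and let $u_i$ be the corresponding one-dimensional extremal functions. The maximum principle, used in one variable at a time, gives $u\le1-\prod_i(1-u_i(z_i))$ on this product, and the right side tends to zero at $K$.

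Hence $u$ is continuous and plurisubharmonic, and $\{u\le t\}$ is compact for $t<1$. We put
\[
\Omega_t=\{u<t\},\qquad 0<t<1 .
\]
This set is connected, because on a component missing $K$ we could raise $u$ to $t$ by gluing. The sets $\Omega_t$ shrink to $K$ as $t\to0$, because $u$ dominates the harmonic measure in the strip associated with each side of $K$.

\section{Functions of Independent Random Variables from General Expansions}\label{sec:main}

\subsection{Setting and Earlier Work}

Let $X$ and $Y$ be independent with values in $\Xcal$ and $\Ycal$, and let $f$ be defined on $\Xcal\times\Ycal$. The subscripts $x,y,z$ refer to the kernels for the two inputs and the output. Given expansions
\begin{equation}\label{eq:exp}
\hat\mu[X]=\sum_{i=1}^m\alpha_i\Phi_x(x_i),\qquad
\hat\mu[Y]=\sum_{j=1}^n\beta_j\Phi_y(y_j),\qquad
\sum_i\alpha_i=\sum_j\beta_j=1,
\end{equation}
with $x_i\in\Xcal$, $y_j\in\Ycal$ and real coefficients, the estimator of \cite{SMFP} is
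\begin{equation}\label{eq:est}
\hat\mu[f(X,Y)]=\sum_{i,j}\alpha_i\beta_j\Phi_z(f(x_i,y_j)).
\end{equation}
We write $A=\sum_i|\alpha_i|$, $B=\sum_j|\beta_j|$, and
\begin{gather*}
\eps_x=\|\hat\mu[X]-\mu[X]\|,\qquad \eps_y=\|\hat\mu[Y]-\mu[Y]\|,\\
\Delta=\|\hat\mu[f(X,Y)]-\mu[f(X,Y)]\| .
\end{gather*}
For mutually independent i.i.d.\ samples and constant coefficients, Theorem~3 of \cite{SMFP} states that
\begin{equation}\label{eq:old}
\Delta=O_p(\|\alpha\|_2+\|\beta\|_2),
\end{equation}
which is also the order of $\eps_x+\eps_y$. For general expansions, that paper gives only a qualitative discussion.

The closest later work is by Simon-Gabriel, \'Scibior, Tolstikhin and Sch\"olkopf \cite{SSTS}. They prove that $\eps_x,\eps_y\to0$ implies $\Delta\to0$ when the spaces are compact, $f$ and the kernels are continuous, the input kernel is universal, and $A,B$ stay bounded. They obtain a rate for Mat\'ern kernels, under assumptions on the law of the points and on $\|\alpha\|_2$. They note that this rate does not apply to the product form \eqref{eq:est}, and they propose the extension to other radial or translation invariant kernels as future work. Their analysis builds on Kanagawa, Sriperumbudur and Fukumizu \cite{KSF}, who derive quadrature rates for integrands in an interpolation space between $L^2$ and the RKHS. We share this point of view. Our task amounts to deciding exactly when the functions $h\circ f$, $h\in\Hcal_z$, lie in such a space.

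Two known obstructions concern smooth kernels. Ikeda, Ishikawa and Sawano \cite{IIS} show, for a class of analytic kernels including the Gaussian, that only affine maps induce bounded composition operators. Vayer and Gribonval \cite{VG} show that a power of a smooth kernel distance does not in general control Wasserstein distances. Neither result identifies the rate for a given operation. There are also guarantees for particular reduction schemes, such as recombination \cite{HOL} and unbiased sparsification \cite{WL}. These rest on how the expansion is constructed, and such schemes can do better than the worst case studied here.

The analytic tools we use are classical. The link between approximation by bounded holomorphic functions and extremal functions goes back to Walsh \cite{Walsh} and Zakharyuta \cite{Zak}. Comparison of moments is a familiar device for Gaussian mixtures \cite{WY}. The cutoffs and wave packets of Section~\ref{sec:S} come from microlocal analysis \cite{HorBook}. To our knowledge, the exponents below and their optimality are new.

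\subsection{The Propagation Exponent}

From now on, $\Xcal$ and $\Ycal$ are boxes and $f$ is continuous with values in a Euclidean space. The three dimensions are arbitrary. The kernels $k_x,k_y,k_z$ have a common profile of type E, A or S. Different bandwidths are covered by rescaling the three spaces. In type S, we also assume that $f$ is real analytic on a neighborhood of $\Xcal\times\Ycal$.

For a continuous map $\varphi$ from a box $K$ to the output space, define
\begin{equation}\label{eq:theta}
\theta(\varphi)=
\begin{cases}
1/\max(1,\deg\varphi) & \text{(type E)},\\[3pt]
\sup\{t\in(0,1):\varphi\text{ is holomorphic on }\Omega_t,\ |\im\varphi|\le a\text{ there}\} & \text{(type A)},\\[3pt]
\max\bigl(1,\max_K\|D\varphi\|_{\rm op}\bigr)^{-\gamma} & \text{(type S)}.
\end{cases}
\end{equation}
Here $\deg\varphi$ is the largest total degree of a component, and it is infinite if $\varphi$ is not a polynomial. In type A, ``holomorphic'' refers to an extension of $\varphi$, and $\sup\emptyset=0$. The \emph{propagation exponents} of $f$ are
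\[
\theta_x=\inf_{y\in\Ycal}\theta(f(\cdot,y)),\qquad
\theta_y=\inf_{x\in\Xcal}\theta(f(x,\cdot)).
\]

\begin{theorem}\label{thm:main}
\emph{(a)} Let $0<s_x<\theta_x$ and $0<s_y<\theta_y$. There is a constant $C$, depending only on $f$, the boxes, the kernels and $s_x,s_y$, such that for all laws of $X$ and $Y$ and all expansions \eqref{eq:exp},
\begin{equation}\label{eq:main}
\Delta\le C\,AB\left\{(\eps_x/A)^{s_x}+(\eps_y/B)^{s_y}\right\}.
\end{equation}

\emph{(b)} Let $\theta_x<s\le1$, and let $X$ be uniform on $\Xcal$. There are a law of $Y$ with a density and a sequence of sample sizes $m=n\to\infty$ with the following property. For mutually independent i.i.d.\ samples $(x_i),(y_j)$ and $\beta_j=1/m$, there are coefficients $\alpha_i\in[\frac1{2m},\frac3{2m}]$, depending on $x_1,\dots,x_m$ and summing to one, such that
\[
\eps_x+\eps_y=O_p(m^{-1/2})\qquad\text{and}\qquad m^{s/2}\Delta\to\infty\ \text{ in probability.}
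\]
The same holds with the two arguments exchanged.
\end{theorem}

The proof occupies Sections~\ref{sec:red}--\ref{sec:proof}. Part (a) is deterministic, so it permits any dependence among points and coefficients. It also allows $A$ and $B$ to grow. Part (b) shows that the exponent is optimal even when all hypotheses of \eqref{eq:old} are kept except that the $\alpha_i$ are constants.

For the intended use of the method, we obtain the following extension of \eqref{eq:old}.

\begin{corollary}\label{cor:rs}
Start from expansions satisfying the hypotheses of \eqref{eq:old}. Replace them, by any method, with expansions of the form \eqref{eq:exp} at RKHS distances at most $\delta_x$ and $\delta_y$ from them. Suppose that the $\ell^1$ norms of the old and new coefficients are $O_p(1)$. Then, for $s_x,s_y$ as in Theorem~\ref{thm:main}(a), the estimator computed from the new expansions has error
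\[
O_p\left(\|\alpha\|_2+\|\beta\|_2+\delta_x^{s_x}+\delta_y^{s_y}\right),
\]
where $\alpha,\beta$ are the coefficients before the replacement.
\end{corollary}

\subsection{Reduction to One Argument}\label{sec:red}

We call the maps $\varphi=f(\cdot,y)$ \emph{sections}. Define
\begin{equation}\label{eq:omega}
\omega_x(\eps)=\sup\left\{\|\mu[\varphi_\#\nu]\|:\ \varphi\text{ a section},\ \nu(\Xcal)=0,\ \|\nu\|_1\le1,\ \|\mu[\nu]\|\le\eps\right\},
\end{equation}
where $\nu$ ranges over signed measures on $\Xcal$. Define $\omega_y$ symmetrically. Both functions are bounded and nondecreasing.

\begin{proposition}\label{prop:red}
Let $P,P'$ be signed measures on $\Xcal$ with mass one and total variation at most $A$, and with $\|\mu[P'-P]\|\le\eps_x$. Let $Q,Q'$ satisfy the same conditions on $\Ycal$ with $B$ and $\eps_y$. Then
\[
\|\mu[f_\#(P'\otimes Q'-P\otimes Q)]\|\le2AB\left\{\omega_x\Bigl(\frac{\eps_x}{2A}\Bigr)+\omega_y\Bigl(\frac{\eps_y}{2B}\Bigr)\right\}.
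\]
\end{proposition}

\begin{proof}
Write $P'\otimes Q'-P\otimes Q=(P'-P)\otimes Q'+P\otimes(Q'-Q)$. In the first term, apply \eqref{eq:omega} to $(P'-P)/2A$ for each $y$ and integrate against $|Q'|$. The second term is treated likewise.
\end{proof}

Conversely, any $\nu$ in \eqref{eq:omega} is a difference of two probability measures. Taking $Y$ constant, we see that no method that knows $\mu[X]$ only to accuracy $\eps$ can guarantee an error below $\omega_x(\eps)/2$.

Write $K=\Xcal\subset\R^d$. By translation invariance we may assume that $K$ is centered at the origin. Fix $b\ge1$ with $|x|\le b$ on $K$, and let $U$ be the uniform law on $K$.

For $0<s<1$, we call a section $\varphi$ \emph{$s$-approximable} if there is $C$ with the following property. For all $h\in\Hcal_z$ with $\|h\|\le1$ and all integers $j\ge1$, there is $g_j=h_j+c_j$ with $h_j\in\Hcal_x$, $c_j\in\C$ and
\begin{equation}\label{eq:appr}
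\|h\circ\varphi-g_j\|_K\le Ce^{-sj},\qquad \|h_j\|+|c_j|\le Ce^{(1-s)j}.
\end{equation}
The core of the argument is the next statement, which we prove for each type in turn.

\begin{proposition}\label{prop:core}
\emph{(a)} If $0<s<\theta_x$, then $\omega_x(\eps)\le C\eps^s$.

\emph{(b)} If a section $\varphi$ is $s$-approximable, then $\theta(\varphi)\ge s$.
\end{proposition}

In the proofs of (a), it suffices to consider $\eps=e^{-L}$ with $L$ large, and $\nu$ denotes any measure on $K$ with
\begin{equation}\label{eq:nu}
\|\nu\|_1\le1,\qquad\|\mu[\nu]\|\le e^{-L}.
\end{equation}
All estimates there are uniform in $\nu$ and in the section.

Two lemmas serve for the lower bounds. The first derives approximability from an error bound.

\begin{lemma}\label{lem:dual}
Let $0<s\le1$. Suppose that a section $\varphi$ satisfies
\begin{equation}\label{eq:stab}
\|\mu[\varphi_\#(\tau U)]\|\le C\|\mu[\tau U]\|^s
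\end{equation}
for all measurable $\tau:K\to[-1,1]$ with $\int\tau\,dU=0$. Then $\varphi$ is $s'$-approximable for every $0<s'<s$.
\end{lemma}

\begin{proof}
It suffices to treat real $h$ with $\|h\|\le1$. On real $L^1(U)$, consider the seminorm
\[
|g|_j=\inf\left\{\|g-h'-c\|_{L^1(U)}+e^{-j}\|h'\|:\ h'\in\Hcal_x\text{ real},\ c\in\R\right\}.
\]
By the Hahn--Banach theorem, some linear functional dominated by $|\cdot|_j$ takes the value $|h\circ\varphi|_j$ at $h\circ\varphi$. Domination implies that it is integration against $\tau U$, where $|\tau|\le1$, $\int\tau\,dU=0$ and $\|\mu[\tau U]\|\le e^{-j}$. Thus $|h\circ\varphi|_j\le Ce^{-sj}$ by \eqref{eq:stab}. This gives \eqref{eq:appr} with the $L^1(U)$ norm in place of $\|\cdot\|_K$; the bound on $c_j$ follows from the triangle inequality.

For a smooth function $g$, an integer $r\ge1$ and small $\rho>0$, Taylor's formula on subcubes of side $\rho$ gives
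\[
\|g\|_K\le C_r\left(\rho^{-d}\|g\|_{L^1(U)}+\rho^r\|g\|_{C^r(K)}\right).
\]
With $g=g_{j+1}-g_j$ and $\rho=ce^{-j/r}$, we obtain $\|g_{j+1}-g_j\|_K\le Ce^{-(s-d/r)j}$. Choose $r$ with $s-d/r\ge s'$. Then $g_j$ converges uniformly at rate $e^{-s'j}$. The limit equals $h\circ\varphi$ almost everywhere, and hence everywhere by continuity.
\end{proof}

The second lemma recovers $\varphi$ from the functions $h\circ\varphi$.

\begin{lemma}\label{lem:ext}
Let $\Omega\subset\C^d$ be a connected open set containing $K$. Suppose that each $h\circ\varphi$, $h\in\Hcal_z$, has a holomorphic extension to $\Omega$ whose modulus is at most $W(z)\|h\|$, where $W$ is finite. Then $\varphi$ extends holomorphically to $\Omega$. Moreover, there is a holomorphic $G_0$ on $\Omega$, without zeros on $K$, such that for all $z\in\Omega$, $t\ge0$ and $\eta>0$,
\begin{equation}\label{eq:ext}
\log|G_0(z)|+t\,|\im\varphi(z)|\le\log W(z)+(1+\eta)\psi(t+1)+C_\eta .
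\end{equation}
\end{lemma}

\begin{proof}
Choose a Schwartz function $\phi$ on the output space that has spectrum in the unit ball and no zeros on $\varphi(K)$. By \eqref{eq:band}, the functions $e^{i\xi\cdot w}\phi(w)$ and $w_l\phi(w)$ belong to $\Hcal_z$. Let $G_\xi$ and $F_l$ be the extensions of their compositions with $\varphi$. The quotient $F_l/G_0$ extends the component $\varphi_l$ to the connected set $\Omega'=\Omega\setminus\{G_0=0\}$. Since $K$ has interior points in $\R^d$, the identity theorem gives
\begin{equation}\label{eq:G}
G_\xi=G_0\,e^{i\xi\cdot\varphi}\quad\text{on }\Omega' .
\end{equation}
Hence $V=e^{i\varphi_l}$ is meromorphic on $\Omega$, and $G_0V^j$ is holomorphic for every $j\in\mathbb Z$.

Write the germ of $V$ at any point as a quotient of coprime germs. By unique factorization, all powers of the numerator and of the denominator divide $G_0$, so both are units. Thus $V$ is holomorphic and has no zeros. On the intersection of a small ball with $\Omega'$, which is connected, $\varphi_l$ is a branch of $-i\log V$. Therefore $\varphi_l$ extends to $\Omega$.

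Finally, apply \eqref{eq:G} with $|\xi|=t$ and $\xi$ pointing opposite to $\im\varphi(z)$, and bound $\|e^{i\xi\cdot w}\phi\|$ by \eqref{eq:band}. This gives \eqref{eq:ext}.
\end{proof}

\subsection{Entire Kernels}

For type E, we associate with $L$ the quantities
\begin{equation}\label{eq:scales}
T=\psi^{-1}(L),\quad \ell=\log\frac LT,\quad N=\frac L\ell,\quad J=\lceil N\rceil,\quad R=\frac NT=\frac{e^\ell}{\ell}.
\end{equation}
For large $L$, the quantities $T,\ell,R$ are nondecreasing and unbounded, and $\ell\le\log L$. Consequently, for any fixed $C$,
\begin{equation}\label{eq:scales2}
(C\ell)^J=e^{o(L)},\qquad R=e^{o(L)},\qquad R^J=e^{L+o(L)}.
\end{equation}
The next lemma says that accuracy $e^{-L}$ in the RKHS corresponds to knowing the moments up to order about $N$.

\begin{lemma}\label{lem:E}
\emph{(a)} If $h$ is in the unit ball of $\Hcal_x$ or $\Hcal_z$, then $|h(z)|\le Ce^N$ for $|z|\le R$. For $|z|\le R/2$, it differs from its Taylor polynomial of degree $j$ at the origin by at most $Ce^N(|z|/R)^j$.

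\emph{(b)} Uniformly in $\nu$ satisfying \eqref{eq:nu}, in $j\le J$, and in polynomials $p$ of degree at most $j$,
\[
|\nu(p)|\le e^{-L+o(L)}R^j\|p\|_K .
\]
\end{lemma}

\begin{proof}
(a) For $|\xi|\le T$ we have $R|\xi|\le N$. For $|\xi|>T$, monotonicity of $\psi(t)/t$ gives $R|\xi|\le\psi(|\xi|)/\ell$. Hence $M(R)\le Ce^N$ by \eqref{eq:rho}. Now use \eqref{eq:growth}, and Cauchy's estimates on complex lines through the origin.

(b) Put $T'=T/\ell$. Then $\psi(T')\le N$ and $T'\ge1/\ell$. By \eqref{eq:mmd} and \eqref{eq:rho}, the function $\xi\mapsto\hat\nu(T'\xi)$ has $L^2$ norm at most $C\ell^{d/2}e^{2N-L}=e^{-L+o(L)}$ on the unit ball of $\R^d$. On that ball, it differs from its Taylor polynomial of degree $J$ by at most
\[
\frac{(bT')^{J+1}}{(J+1)!}\le\Bigl(\frac{eb}{R}\Bigr)^{J+1}=e^{-L+o(L)} .
\]
Applying \eqref{eq:coef} to the Taylor polynomial, we get
\[
\frac{(T')^{|\kappa|}}{\kappa!}\,|\nu(x^\kappa)|\le e^{-L+o(L)}\qquad(|\kappa|\le J).
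\]
Since $\kappa!\le J^{|\kappa|}$ and $J/T'\le2\ell R$, it follows from \eqref{eq:scales2} that $|\nu(x^\kappa)|\le e^{-L+o(L)}R^{|\kappa|}$. A second application of \eqref{eq:coef}, now to $p$, gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core} for type E]
(a) Let $q=1/\theta_x$. The sections are polynomials of degree at most $q$ and are uniformly bounded on $K$. So there is $C_0\ge1$ such that $|\varphi(z)|\le C_0r^q$ whenever $|z|\le r$ and $r\ge1$. Take $r=(R/C_0)^{1/q}$, which is at most $R$.

If $\|h\|\le1$, Lemma~\ref{lem:E}(a) bounds $h\circ\varphi$ by $Ce^N$ on $|z|\le r$. Its homogeneous Taylor term of degree $j$ is therefore at most $Ce^N(b/r)^j$ on $K$. We use Lemma~\ref{lem:E}(b) for $j\le J$, and $\|\nu\|_1\le1$ for $j>J$. This yields
\[
|\nu(h\circ\varphi)|\le e^{-L+o(L)}\sum_{j\le J}\Bigl(\frac{bR}{r}\Bigr)^j+Ce^N\Bigl(\frac br\Bigr)^J
\le e^{o(L)}r^{-J}=e^{-L/q+o(L)} .
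\]

(b) Fix $0<t<s$ and $\|h\|\le1$. For a large integer $L$, let $p$ be the Taylor polynomial of degree $J$ of $g_{L+1}-g_L$. By \eqref{eq:appr} and Lemma~\ref{lem:E}(a),
\[
\|p\|_K\le Ce^{-sL}+Ce^{(1-s)L+N}(b/R)^J\le e^{-sL+o(L)} .
\]
By \eqref{eq:coef} and the same lemma, we have for $|z|\le R^t$
\[
|g_{L+1}(z)-g_L(z)|\le C^{J+1}R^{tJ}\|p\|_K+Ce^{(1-s)L+N}R^{(t-1)J}\le e^{-(s-t)L+o(L)} .
\]
Since $R$ is nondecreasing and unbounded, the $g_j$ converge locally uniformly to an entire extension of $h\circ\varphi$. Writing it as $g_L+\sum_{j\ge L}(g_{j+1}-g_j)$, we see that it is bounded by $e^L$ on $|z|\le R^t$ for all large integers $L$, uniformly in $h$.

By Lemma~\ref{lem:ext}, $\varphi$ is entire and
\[
\log|G_0(z)|+(T-1)\,|\im\varphi(z)|\le3L+C\qquad(|z|\le R^t).
\]
Fix a unit vector $v\in\R^d$ and average over the circle $z=R^te^{i\vartheta}v$. By subharmonicity, the mean of $\log|G_0|$ is at least $\log|G_0(0)|>-\infty$. The mean of $|\im\varphi|$ is therefore at most $CL/T=R^{1+o(1)}$.

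For $j\ge1$, the $j$th Taylor coefficient of a scalar entire function is at most $2r^{-j}$ times the mean modulus of its imaginary part on the circle of radius $r$. So the $j$th coefficient of $\zeta\mapsto\varphi(\zeta v)$ is at most $R^{1-tj+o(1)}$, and it vanishes if $j>1/t$. As $v$ is arbitrary, $\deg\varphi\le1/t$. Now let $t\uparrow s$.
\end{proof}

\subsection{Kernels Analytic in a Strip}

We use H\"ormander's theorem \cite[Theorem 2.2.1$'$]{Hor} in the following form. Let $\Omega$ be pseudoconvex, let $W-|z|^2/2$ be plurisubharmonic on $\Omega$, and let $F$ be a smooth, compactly supported, $\bar\partial$-closed $(0,1)$-form. Then $\bar\partial v=F$ has a solution with $\int_\Omega|v|^2e^{-W}\le C\int_\Omega|F|^2e^{-W}$, where $C$ is absolute.

\begin{proof}[Proof of Proposition~\ref{prop:core} for type A]
(a) Choose $s<s_1<s_2<t<\theta_x$. Each section is holomorphic on $\Omega_t$, with $|\im\varphi|\le a$. The function $t|\im\varphi|/a$ is plurisubharmonic, is at most $t$, and vanishes on $K$. Gluing it to $u$ gives a competitor in \eqref{eq:u}. Hence $|\im\varphi|\le au/t$ on $\Omega_t$. For $\|h\|\le1$, it follows from \eqref{eq:growth} that $g=h\circ\varphi$ is holomorphic on $\Omega_{s_2}$ and bounded there by a constant independent of $h$ and $\varphi$.

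For $\lambda>1$, put $u_\lambda(z)=u(z/\lambda)$ on $\Tcal_{\lambda a}$. This function vanishes on $K$, because $K/\lambda\subset K$. Choose $\lambda$ so close to $1$ that the compact set $\{u_\lambda\le s_1\}$ lies in $\Omega_{s_2}$. Let $\chi\in C_c^\infty(\Omega_{s_2})$ equal $1$ near this compact set.

Apply H\"ormander's theorem on the convex domain $\Tcal_{\lambda a}$, with $F=g\,\bar\partial\chi$ and $W=2Lu_\lambda+|\im z|^2$. The weight is admissible since $|\im z|^2-|z|^2/2$ is pluriharmonic. As $|\im z|$ is bounded and $u_\lambda\ge s_1$ on the support of $F$, we get
\begin{equation}\label{eq:dbar}
\int_{\Tcal_{\lambda a}}|v|^2e^{-2Lu_\lambda}\le Ce^{-2s_1L}.
\end{equation}
The function $H=\chi g-v$ is holomorphic on $\Tcal_{\lambda a}$. Since $u_\lambda\le1$, its $L^2$ norm there is at most $Ce^{(1-s)L}$. The Paley--Wiener theorem for tubes \cite[Chapter III]{SW} gives
\[
\int_{\Tcal_{\lambda a}}|H|^2=(2\pi)^d\int|\tilde H(\xi)|^2\int_{|y|<\lambda a}e^{-2\xi\cdot y}\,dy\,d\xi .
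\]
The inner integral is at least $ce^{(1+\lambda)a|\xi|}$, which is at least $c/\varrho_x(\xi)$ by \eqref{eq:rho}. Thus $H\in\Hcal_x$ and $\|H\|\le Ce^{(1-s)L}$.

On the neighborhood $\{u_\lambda<s_1-s\}$ of $K$, the function $v=g-H$ is holomorphic. By \eqref{eq:dbar}, its $L^2$ norm there is at most $Ce^{-sL}$. The mean value inequality gives $\|g-H\|_K\le Ce^{-sL}$, and therefore
\[
|\nu(g)|\le\|g-H\|_K+e^{-L}\|H\|\le Ce^{-sL}.
\]

(b) Let $\|h\|\le1$ and $\lambda>1$. By \eqref{eq:appr} and \eqref{eq:growth}, the function $z\mapsto(g_{j+1}-g_j)(z/\lambda)$ is bounded by $C_\lambda e^{-sj}$ on $K$ and by $C_\lambda e^{(1-s)j}$ on $\Tcal_a$. Taking logarithms and comparing with \eqref{eq:u}, we obtain
\[
|(g_{j+1}-g_j)(z/\lambda)|\le C_\lambda e^{(u(z)-s)j}\qquad(z\in\Tcal_a).
\]
Each compact subset of $\Omega_s$ remains in $\Omega_s$ after multiplication by some $\lambda>1$. So the $g_j$ converge locally uniformly on $\Omega_s$, with local bounds independent of $h$. By Lemma~\ref{lem:ext}, $\varphi$ is holomorphic on $\Omega_s$. Divide \eqref{eq:ext} by $t$, let $t\to\infty$, and then let $\eta\to0$. This gives $|\im\varphi|\le a$ wherever $G_0\ne0$, and hence on all of $\Omega_s$.
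\end{proof}

\subsection{Smooth Non-Analytic Kernels}\label{sec:S}

\begin{proof}[Proof of Proposition~\ref{prop:core} for type S]
(a) Let $\Lambda=\max(1,\max_{\Xcal\times\Ycal}\|D_xf\|_{\rm op})$, so that $\theta_x=\Lambda^{-\gamma}$. Choose $t\in(s,\theta_x)$, $\Lambda<\lambda_0<\lambda$ and $\eta>0$ such that $t(1+\eta)\lambda^\gamma<1$. For some $\delta>0$, all sections are holomorphic with $\|D\varphi\|_{\rm op}\le\lambda_0$ on the complex $3\delta$-neighborhood of $K$.

Fix an output frequency $\xi$ and an integer $J\ge2d$. Put $g=e^{i\xi\cdot\varphi}$ and $S_0=\lambda_0|\xi|+J/\delta$. Let $x$ be real and within distance $\delta$ of $K$, and let $v$ be a real unit vector. Then $|g(x+\zeta v)|\le e^{\lambda_0|\xi||\zeta|}$ for complex $|\zeta|\le\delta$. Cauchy's estimate on the circle of radius $j/S_0$ gives
\[
|\partial_v^jg(x)|\le j!\,(eS_0/j)^j\le3J\,S_0^j\qquad(1\le j\le J).
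\]

Let $\chi$ be the indicator of the real $\delta/2$-neighborhood of $K$, convolved $J$ times with a fixed mollifier scaled to radius $\delta/2J$. Then $\chi=1$ on $K$, it vanishes outside the $\delta$-neighborhood, and $|\partial_v^j\chi|\le(CJ)^j$ for $j\le J$. By Leibniz's rule, $G=\chi g$ satisfies $|\partial_v^JG|\le3J\,S_1^J$, where $S_1=\lambda_0|\xi|+C_1J$. Hence
\[
|\tilde G(\xi')|\le CJ\,(S_1/|\xi'|)^J\qquad(\xi'\in\R^d).
\]

Put $S=\lambda\max(|\xi|,C_2J)$, where $C_2$ is so large that $\kappa:=(\lambda_0+C_1/C_2)/\lambda<1$. Then $S_1\le\kappa S$. Take $J=\lceil L/\log(1/\kappa)\rceil$. The part of $G$ with frequencies $|\xi'|>S$ is uniformly bounded by $CS^d\kappa^J\le CS^de^{-L}$. The remaining part has $L^2$ norm at most $C$, and \eqref{eq:band} applies to it. Using $S^d\le Ce^{\psi(S)}$ and $\psi(\lambda C_2J)=o(L)$, we obtain
\[
|\nu(e^{i\xi\cdot\varphi})|\le Ce^{-L+(1+\eta)\psi(S)}\le e^{-L+o(L)}\,e^{(1+\eta)\psi(\lambda|\xi|)},
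\]
uniformly in $\xi$. The left side is also at most $1$, so it is bounded by the $t$th power of the right side. By \eqref{eq:mmd},
\[
\|\mu[\varphi_\#\nu]\|^2\le e^{-2tL+o(L)}\int e^{2t(1+\eta)\psi(\lambda|\xi|)}\varrho_z(\xi)\,d\xi .
\]
The integral is finite by \eqref{eq:rho}, because $t(1+\eta)\lambda^\gamma<1$. Since $t>s$, this proves (a).

(b) There is nothing to prove if $\max_K\|D\varphi\|_{\rm op}\le1$. Otherwise, let $1<\lambda<\max_K\|D\varphi\|_{\rm op}$. Choose an interior point $x_0$ of $K$ and a unit vector $v$ in the output space such that $p=D\varphi(x_0)^\top v$ satisfies $|p|>\lambda$. For a small fixed $\delta>0$ and $t\to\infty$, let $\nu_t$ be the restriction to $K$ of the complex measure
\[
e^{-itp\cdot(x-x_0)}\,{\cal N}\bigl(x_0,(\delta/t)I\bigr)(dx).
\]
The Gaussian has mass at most $Ce^{-ct}$ outside $K$. Hence
\[
|\hat\nu_t(\xi)|\le e^{-\delta|\xi-tp|^2/2t}+Ce^{-ct}\le Ce^{-ct}\qquad(|\xi|\le\lambda t).
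\]
For $|\xi|>\lambda t$, we use $|\hat\nu_t|\le1$ and \eqref{eq:rho}. As $\psi(t)=o(t)$, this gives
\[
\|\mu[\nu_t]\|+|\nu_t(K)|\le e^{-(1-o(1))\psi(\lambda t)} .
\]
Integrating \eqref{eq:appr} against $\nu_t$, with a suitable $j=(1-o(1))\psi(\lambda t)$, we find
\begin{equation}\label{eq:packet}
\|\mu[\varphi_\#\nu_t]\|\le e^{-(s-o(1))\psi(\lambda t)} .
\end{equation}

On the other hand, $|v\cdot(\varphi(x)-\varphi(x_0))-p\cdot(x-x_0)|\le C|x-x_0|^2$ on $K$. So $|\nu_t(e^{itv\cdot\varphi})|\ge1-Cd\delta-o(1)$, which exceeds $1/2$ if $\delta$ is small. The Fourier transform of $\varphi_\#\nu_t$ has Lipschitz constant at most $\|\varphi\|_K$. Its modulus thus exceeds $1/4$ on a ball of fixed radius around $tv$. By \eqref{eq:mmd} and \eqref{eq:rho},
\[
\|\mu[\varphi_\#\nu_t]\|\ge e^{-(1+o(1))\psi(t)} .
\]
Comparison with \eqref{eq:packet} gives $s\lambda^\gamma\le1$. Now let $\lambda\uparrow\max_K\|D\varphi\|_{\rm op}$.
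\end{proof}

\subsection{Convergence of the Estimator}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Apply Proposition~\ref{prop:red} to the laws of $X,Y$ and the measures $\sum_i\alpha_i\delta_{x_i}$, $\sum_j\beta_j\delta_{y_j}$, noting that $A,B\ge1$. Then use Proposition~\ref{prop:core}(a) in each argument.

(b) Choose a section with $\theta(\varphi)<s$. By Lemma~\ref{lem:dual} and Proposition~\ref{prop:core}(b), inequality \eqref{eq:stab} fails for every $C$. Hence there are mean zero functions $\tau_l:K\to[-1,1]$ such that
\[
\eps_l:=\|\mu[\tau_lU]\|\qquad\text{and}\qquad \Gamma_l(y):=\int\Phi_z(f(x,y))\,\tau_l(x)\,dU(x)
\]
satisfy $\eps_l^{-s}\sup_y\|\Gamma_l(y)\|\to\infty$. Here $\eps_l>0$ by \eqref{eq:mmd}, and $\eps_l\to0$ because the $\Gamma_l$ are uniformly bounded.

Since $\Gamma_l$ is continuous, the operator $q\mapsto\eps_l^{-s}\int\Gamma_l(y)q(y)\,dy$ from $L^1(\Ycal)$ to $\Hcal_z$ has norm $\eps_l^{-s}\sup_y\|\Gamma_l(y)\|$. By the uniform boundedness principle, these operators are unbounded at some $q$. Passing to its positive or negative part and normalizing, we may take $q$ to be a probability density. Let $Y$ have this density. Along a subsequence,
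\begin{equation}\label{eq:blow}
\eps_l^{-s}\,\|\E\,\Gamma_l(Y)\|\to\infty .
\end{equation}

Now put
\[
m=\lceil\eps_l^{-2}\rceil,\qquad \bar\tau=\frac1m\sum_i\tau_l(x_i),\qquad
\alpha_i=\frac1m\Bigl(1+\frac{\tau_l(x_i)-\bar\tau}{4}\Bigr).
\]
These coefficients sum to one and lie in the stated interval. For a bounded function $G$ with values in a Hilbert space, counting the pairs of terms that share an index gives
\[
\E\Bigl\|\frac1{m^2}\sum_{i,j}G(x_i,y_j)-\E\,G(X,Y)\Bigr\|^2\le\frac{2}{m}\sup\|G\|^2 .
\]
We apply this to $G$, $\tau_lG$ and $\tau_l$, and obtain
\[
\sum_{i,j}\alpha_i\beta_jG(x_i,y_j)=\E\,G(X,Y)+\tfrac14\E[\tau_l(X)G(X,Y)]+O_p(m^{-1/2}).
\]
The choices $G=\Phi_x$ and $G=\Phi_y$ give $\eps_x+\eps_y=O_p(m^{-1/2})$. The choice $G=\Phi_z\circ f$ gives $\Delta\ge\frac14\|\E\,\Gamma_l(Y)\|-O_p(m^{-1/2})$. Since $m^{s/2}\ge\eps_l^{-s}$ and $s\le1$, the claim follows from \eqref{eq:blow}.
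\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rs}]
Propositions~\ref{prop:red} and~\ref{prop:core}(a) bound the distance between the estimators computed from the old and the new expansions. Add \eqref{eq:old}.
\end{proof}

\subsection{Operations with Exponent Zero}

For entire kernels, Theorem~\ref{thm:main} rules out a power rate for every non-polynomial operation. The actual rate is determined by polynomial approximation. Let
\[
{\cal E}_j=\sup_{y\in\Ycal}\ \sup_{h}\ \inf_{\deg p\le j}\|h(f(\cdot,y))-p\|_K ,
\]
where $h$ ranges over the real functions in the unit ball of $\Hcal_z$.

\begin{theorem}\label{thm:fine}
Let the profile be of type E, let $f$ be continuous, and let $0<\eta<1$. Define $N$ by \eqref{eq:scales} with $L=\log(1/\eps)$. Then, for all sufficiently small $\eps$,
\[
{\cal E}_{\lceil(1+\eta)N\rceil}\ \le\ \omega_x(\eps)\ \le\ {\cal E}_{\lfloor(1-\eta)N\rfloor}+\eps^{\eta/2}.
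\]
For Gaussian kernels, $N=(2+o(1))\log(1/\eps)/\log\log(1/\eps)$.
\end{theorem}

\begin{proof}
Let $p$ be a best approximation of degree $\lfloor(1-\eta)N\rfloor$ to $h\circ\varphi$. Then $\|p\|_K\le2\|h\circ\varphi\|_K\le C$. Lemma~\ref{lem:E}(b) gives $|\nu(p)|\le e^{-\eta L+o(L)}$, which proves the upper bound.

For the lower bound, let $j=\lceil(1+\eta)N\rceil$. By the Hahn--Banach theorem, there is a signed measure $\nu$ on $K$ with $\|\nu\|_1\le1$ that annihilates the polynomials of degree at most $j$, and for which $\nu(h\circ\varphi)$ equals the distance from $h\circ\varphi$ to these polynomials. In particular $\nu(K)=0$. By Lemma~\ref{lem:E}(a),
\[
\|\mu[\nu]\|\le Ce^N(b/R)^j=e^{-(1+\eta)L+o(L)}\le\eps ,
\]
so $\nu$ is admissible in \eqref{eq:omega}. The last assertion follows from $T=2\sqrt L/\sigma$.
\end{proof}

\paragraph{More than two variables}
For $p$ independent inputs, the decomposition in Proposition~\ref{prop:red} becomes a telescoping sum of $p$ terms. Let $\theta_j$ be the infimum of \eqref{eq:theta} over the sections in the $j$th argument, and let $0<s_j<\theta_j$. With input errors $\eps_j$ and coefficient $\ell^1$ norms $A_j$, Proposition~\ref{prop:core}(a) gives
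\begin{equation}\label{eq:many}
\Delta\le C\,A_1\cdots A_p\sum_{j=1}^p(\eps_j/A_j)^{s_j}.
\end{equation}

\section{Dependent Variables and Structural Equations}\label{sec:dep}

For dependent variables, one can start from an expansion of the joint kernel mean, as in \cite{SSTS}. Theorem~\ref{thm:main} covers this case: take the whole tuple as the first argument and let $f$ ignore the second. The optimal exponent is then $\theta(f)$.

For Gaussian kernels, it is now the total degree that matters, whereas \eqref{eq:many} involves only the degree in each argument. For instance, the product $X_1\cdots X_p$ has exponent $1$ in each factor when it is computed from marginal expansions of independent variables. It has exponent exactly $1/p$ when it is computed from a general expansion of their joint law.

The other route, taken in \cite{SMFP}, is a structural equation with independent noise, such as $Y=g(X)+V$. With Gaussian kernels, the exponent is $1$ in $V$ and $1/\max(1,\deg g)$ in $X$. Suppose that $g$ has degree four, like the regression functions in the causal experiment of \cite{SMFP}, and that we start from empirical means of $m$ observations. By Corollary~\ref{cor:rs}, the rate $m^{-1/2}$ survives any reduction with bounded $\ell^1$ norms and tolerances $m^{-2-\eta}$ for $X$ and $m^{-1/2-\eta}$ for $V$, where $\eta>0$.

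\section{Examples}\label{sec:ex}

We consider the operations $XY$, $X/Y$ and $X^Y$ tested in \cite{SMFP,SSTS}. Here $\Xcal=[x_-,x_+]$ and $\Ycal=[y_-,y_+]$ are subintervals of $(0,\infty)$.

\subsection{Gaussian kernels}

For $XY$, we have $\theta_x=\theta_y=1$, whatever the bandwidths. Hence $\Delta=O(\eps_x^s+\eps_y^s)$ for every $s<1$, for all expansions with bounded $A$ and $B$.

For $X/Y$, we have $\theta_x=1$ and $\theta_y=0$. To find the rate in $y$, we use Bernstein's theorem \cite[Chapter 7]{DL}. Consider the ellipses whose foci are the endpoints of an interval, and index them by the ratio $\rho$ of the sum of the semiaxes to the half-length. A function that is holomorphic and bounded by $1$ inside such an ellipse has polynomial approximation errors $e_j\le2\rho^{-j}/(\rho-1)$. For the largest ellipse of holomorphy, $\limsup_je_j^{1/j}=1/\rho$.

The functions $y\mapsto h(x/y)$ are holomorphic on $\C\setminus\{0\}$, with local bounds uniform in $x$ and in $\|h\|\le1$. For $h=k_z(0,\cdot)$, they have an essential singularity at $0$. The relevant ellipse is therefore the one through $0$, and Theorem~\ref{thm:fine} gives
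\begin{equation}\label{eq:div}
\liminf_{\eps\to0}\ \frac{\log\log(1/\eps)}{\log(1/\eps)}\,\log\frac1{\omega_y(\eps)}
=2\log\frac{\sqrt{y_+}+\sqrt{y_-}}{\sqrt{y_+}-\sqrt{y_-}} .
\end{equation}

For $X^Y$, both exponents vanish. Formula \eqref{eq:div} holds for $\omega_x$ with $x_\pm$ in place of $y_\pm$, because $k_z(0,x^y)$ has a branch point at $x=0$ when $2y$ is not an integer. The sections in $y$ are entire, so the corresponding limit for $\omega_y$ is infinite.

For a Lipschitz operation such as $\max(X,Y)$, Jackson's theorem gives ${\cal E}_j=O(1/j)$. Both moduli are then $O(\log\log(1/\eps)/\log(1/\eps))$.

\subsection{Other kernels}

With inverse multiquadric kernels, all three operations have positive exponents in both arguments. This is because they are real analytic and $\Omega_t$ shrinks to the interval as $t\to0$. With a kernel of type S and $\gamma=0$, both exponents equal $1$ for every real analytic operation. For such a kernel, all expansions with bounded $A$ and $B$ pass their rate of convergence on to the output, up to an arbitrarily small loss in the exponent.

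\section{Conclusions}

We have found the optimal rate exponent of the estimator of \cite{SMFP} for general expansions and three classes of smooth kernels. The result tells a reduced set method how accurate it must be. It also bears on the choice of kernel: the Gaussian kernel guarantees a power rate only for polynomial operations, while less smooth kernels do so for all analytic ones.

We have not decided when \eqref{eq:main} holds at the endpoint $s_x=\theta_x$. Our results do not cover unbounded supports, kernels of finite smoothness, or non-analytic operations in type S.

\begin{thebibliography}{99}\small

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{HOL} S.~Hayakawa, H.~Oberhauser and T.~Lyons. Positively weighted kernel quadrature via subsampling. \emph{NeurIPS}, 2022. arXiv:2107.09597.

\bibitem{Hor} L.~H\"ormander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. \emph{Acta Math.} 113:89--152, 1965.

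\bibitem{HorBook} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.

\bibitem{IIS} M.~Ikeda, I.~Ishikawa and Y.~Sawano. Boundedness of composition operators on reproducing kernel Hilbert spaces with analytic positive definite functions. \emph{J. Math. Anal. Appl.} 511, 2022.

\bibitem{KSF} M.~Kanagawa, B.~K. Sriperumbudur and K.~Fukumizu. Convergence guarantees for kernel-based quadrature rules in misspecified settings. \emph{NIPS}, 2016.

\bibitem{Klimek} M.~Klimek. \emph{Pluripotential Theory}. Oxford University Press, 1991.

\bibitem{SMFP} B.~Sch\"olkopf, K.~Muandet, K.~Fukumizu and J.~Peters. Computing functions of random variables via reproducing kernel Hilbert space representations. arXiv:1501.06794, 2015.

\bibitem{SSTS} C.-J. Simon-Gabriel, A.~\'Scibior, I.~Tolstikhin and B.~Sch\"olkopf. Consistent kernel mean estimation for functions of random variables. \emph{NIPS}, 2016. arXiv:1610.05950.

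\bibitem{SW} E.~M. Stein and G.~Weiss. \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.

\bibitem{VG} T.~Vayer and R.~Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. \emph{J. Mach. Learn. Res.} 24, 2023.

\bibitem{Walsh} J.~L. Walsh. \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}, 5th edition. American Mathematical Society, 1969.

\bibitem{WL} Z.~Wang and M.~Li. Protected unbiased sparsification: a sharp Loewner curve. arXiv:2611.15247, 2026.

\bibitem{Wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\bibitem{WY} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.

\bibitem{Zak} V.~P. Zakharyuta. Extremal plurisubharmonic functions, Hilbert scales, and the isomorphism of spaces of analytic functions of several variables, I and II. \emph{Teor. Funktsii Funktsional. Anal. i Prilozhen.} 19 and 21, 1974.

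\end{thebibliography}

\end{document}
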